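\documentclass[11pt,leqno]{amsart}
\usepackage{amsthm,amsfonts,amssymb,amsmath,fullpage}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ZZ}{\mathbb Z}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Self-enforcing collusion in Guts Poker}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether players of continuous Guts Poker can collude in equilibrium if they may talk privately, but cannot prove what they hold, make side payments, or bind themselves. For every $n\geq3$ and every ``ring'' of between $2$ and $n-1$ of the $n$ players, we construct a Nash equilibrium, remaining one from the start of every deal, in which each member of the ring gains and everyone else loses. For $n=3$ we use a disinterested mediator. For $n\geq4$, messages addressed to groups of players suffice.

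For $n\geq4$, a ring of $n-1$ players can take in this way more than a third of the remaining player's ante. This is strictly more than can be forced by a coalition that is bound by contract but cannot discuss its cards. As $n\to\infty$, the fraction taken by our ring tends to $1/(3-2\ln2)\approx62.0\%$. No equilibrium of this kind, whatever the method of communication, costs a player more than $(6\ln2-1)/5\approx63.2\%$ in the limit.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{s:intro}

Generalized recursive games were introduced by Castronova, Chen, and Zumbrun \cite{CCZ}. They extend the games of Shapley \cite{Sh} and Everett \cite{E} by letting the stakes grow from one stage to the next. The motivating example is the poker variant Guts. For its continuous $n$-player model, \cite{CCZ} found a symmetric Nash equilibrium with return zero, and showed that for $n\geq3$ a coalition of players $2$-$n$ can nevertheless force player 1 to lose. Buck, Lee, Platnick, Wheeler, and Zumbrun \cite{BLPWZ} estimated this loss numerically. It is about $1.2\%$ of the ante for $n=3$, and appears to approach $16\%$ for large $n$. For $n=3$, Babyak, Buck, Dichter, Jiang, and Zumbrun \cite{BBDJZ} confirmed the optimum rigorously, and showed that the advantage vanishes if the partners must randomize independently.

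The coalitions in these works are \emph{binding}, in that their members obey orders, and \emph{silent}, in that they do not discuss their cards. In \cite[\S9]{CCZ} it is asked whether a silent coalition could hold together without being binding. At a real table, talk is easier to arrange than obedience, which suggests a different question.

\medskip
\emph{Can selfish players profit by signaling about their cards, when each of them is free to lie?}
\medskip

There are reasons to expect that they cannot. The players only divide their own money, and a member who is believed has much to gain by misleading his partners. Nor is there a long relationship to protect, since the game is played for one pot, which in the symmetric equilibrium is won within a few deals.

We show that the answer is yes. Throughout, an equilibrium is a Nash equilibrium that remains one from the start of every deal (Definition \ref{d:eq}). Our first result, Theorem \ref{t:any}, is that \emph{for $n\geq3$, every set of between $2$ and $n-1$ players can profit in equilibrium at the expense of all the others}. We call such a set a ring. Each member secretly pledges to hold or to drop. If all pledge to drop, then with some probability one of them is secretly told to hold, and so collects a pot that would often have been replayed. A member who breaks his pledge changes places with an outsider for the rest of the game. We first describe this scheme using a mediator, who sees no cards and has no stake. For $n\geq4$ the players can do the mediator's job themselves, by messages addressed to groups of players.

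Our second result, Theorem \ref{t:full}, is that the gain can be large. For $n\geq4$, a ring of $n-1$ players takes more than $\frac{n-2}{2(n-1)}\geq\frac13$ of the last player's ante. No silent coalition can force so much (Proposition \ref{p:silent}). Thus, \emph{for $n\geq4$, talk without contracts is worth more than contracts without talk}.

Our third result, Theorem \ref{t:upper}, shows that this ring is nearly optimal at large tables, among all equilibria with any messages and any mediator. The limiting losses of player 1 as $n\to\infty$, as fractions of the ante, are as follows.

\medskip
\begin{center}
\begin{tabular}{lll}
Players $2$-$n$ & Limiting loss & Source\\ \hline
binding, silent & $\approx0.16$ (numerical) & \cite{BLPWZ}\\
selfish, talking: our ring & $1/(3-2\ln2)=0.6196\ldots$ & Theorem \ref{t:full}\\
selfish, talking: any equilibrium & at most $(6\ln2-1)/5=0.6317\ldots$ & Theorem \ref{t:upper}\\
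binding, sharing cards & $\ln2=0.6931\ldots$ & Proposition \ref{p:share}
\end{tabular}
\end{center}
\medskip

Several of our tools are standard. Mediated equilibria go back to Forges \cite{F1} and Myerson \cite{M}, and enforcement by continuation values is the method of Abreu, Pearce, and Stacchetti \cite{APS}. The closest results we know outside Guts concern auctions. Campbell \cite{Ca} shows that talk can coordinate costly entry, and Aoyagi \cite{A} and Skrzypacz and Hopenhayn \cite{SH} sustain bidding rings without side payments in repeated auctions. There the ring profits from a seller, and in the repeated case the bidders' patience is a parameter. Here the victims are players, who respond optimally, and the weight of the future is fixed by the play itself. Binding teams with and without communication are compared by Celli and Gatti \cite{CG}. That mediators can be removed when there are enough players is well known \cite{BGW,F2,G,GH}. We include a short protocol, assembled from \cite{ISN,FKN}, to keep the proof self-contained.

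\section{Description of the game}\label{s:desc}

\subsection{Continuous Guts}
Each of $n\geq3$ players antes one unit. In each \emph{deal}, the players receive independent private hands, uniform on $[0,1]$, and declare simultaneously ``hold'' or ``drop.'' The best hand held takes the pot. Every other holder pays the amount of that pot into a new one, for which all $n$ players are dealt in again. If nobody holds, the pot is carried over. So if $m$ players hold, the pot is multiplied by
\begin{equation}\label{e:M}
M=|m-1|=m-1+2\cdot\mathbf 1_{\{m=0\}},
\end{equation}
and the game ends when $m=1$. Let $\xi_i$ be $1$, $-1$, or $0$ according as player $i$ holds and wins, holds and loses, or drops. Then
\begin{equation}\label{e:cons}
\sum_i\xi_i+M=1.
\end{equation}

We measure money in units of the initial pot. The pot in deal $t$ is $P_t$, where $P_1=1$ and $P_{t+1}=P_tM_t$. The expected receipts of player $i$ over $N$ deals are
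$$
U_i^N=\E\sum_{t=1}^NP_t\,\xi_{i,t}.
$$
As in \cite{CCZ}, money still in the pot is credited to nobody. If $U_i^N\to x_i$, we call $x_i$ the \emph{share} of player $i$. His net return is then $nx_i-1$ antes, so a fair share is $1/n$.

\subsection{Talk}
In each deal we allow finitely many rounds of messages, both between the dealing and the declarations and after the declarations. A message may be addressed to any group of players. All addressees hear the same message and see the list of addressees, and nobody else hears it. Messages are free and unverifiable, and players may randomize. A \emph{mediator}, when there is one, is an extra participant in the conversation who follows a fixed, possibly random, rule. He learns about the cards only what he is told.

The \emph{public record} consists of the past declarations and the past messages addressed to everybody. It makes no difference below whether it also contains the hands shown by holders.

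\begin{definition}\label{d:eq}
An \emph{equilibrium with talk} is a strategy profile with two properties.

(i) The conduct of the players and of the mediator in each deal depends on earlier deals only through the public record $h$.

(ii) For every $h$, on or off the path of play, consider the game starting after $h$, with the pot rescaled to $1$. There are numbers $x_i(h)$ such that $U_i^N\to x_i(h)$ under the profile, and $U_i^N\leq x_i(h)$ for every $N$ and every unilateral deviation of player $i$. Deviations need not satisfy (i).
\end{definition}

A player can always drop forever after deal $N$. Hence (ii) says exactly that the profile is, after every $h$, a Nash equilibrium for the payoffs $\liminf_NU_i^N$. The option to drop forever, together with \eqref{e:cons}, also gives
\begin{equation}\label{e:simplex}
x_i(h)\geq0,\qquad\sum_ix_i(h)\leq1.
\end{equation}

\section{Analytic framework}\label{s:frame}

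\subsection{Constants}
We write
$$
p=2^{-1/(n-1)},\qquad\beta_*=(n-1)(1-p).
$$
In the symmetric equilibrium of \cite{CCZ}, everyone holds above $p$, and $\E M=n(1-p)-1+2p^n=\beta_*$. The number $\beta_*$ equals $2-\sqrt2$ for $n=3$ and $0.6188\ldots$ for $n=4$, and increases to $\ln2$. Direct integration gives
\begin{equation}\label{e:int}
\int_p^1(2u^{n-1}-1)\,du=\frac{1-\beta_*}{n}.
\end{equation}

\subsection{Reduction to one deal}
Suppose that the conduct prescribed in each deal depends only on a state $R$, which is drawn from a finite set and determined by the public record. Write $R'$ for the next state.

\begin{lemma}\label{l:verify}
Suppose that numbers $x_i(R)\geq0$ satisfy, for every $R$ and every conduct of player $i$ in one deal, the others behaving as prescribed,
\begin{equation}\label{e:one}
\E[\xi_i+Mx_i(R')]\leq x_i(R).
\end{equation}
Then $U_i^N\leq x_i(R)$ for all $N$ and all strategies of player $i$. Suppose also that this holds for every $i$, and that the prescribed conduct gives equality in \eqref{e:one} and $\E M\leq\beta<1$. Then the profile is an equilibrium with shares $x_i(R)$.
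\end{lemma}

\begin{proof}
By induction, $U_i^N+\E[P_{N+1}x_i(R_{N+1})]\leq x_i(R)$, and the second term is nonnegative. Under the prescribed conduct there is equality, and the second term is $O(\beta^N)$.
\end{proof}

The next lemma is a variant of the termination theorem of \cite[\S4.4]{CCZ}.

\begin{lemma}\label{l:guarantee}
Let $\gamma,w>0$. Suppose that a strategy of player 1 ensures $\E\xi_1\geq\gamma$ and $\E\xi_1+w\,\E M\geq w$ in every deal, conditionally on the past. Then $\lim_NU_1^N\geq w$.
\end{lemma}

\begin{proof}
The sequence $U_1^N$ is nondecreasing, with $U_1^N+w\,\E P_{N+1}\geq w$ and $U_1^N\geq\gamma\sum_{t\leq N}\E P_t$. If it is bounded, the last inequality gives $\E P_N\to0$.
\end{proof}

\section{The ring and its payoff functions}\label{s:ring}

\subsection{The script}
Fix $2\leq k\leq n-1$ and put $\ell=n-k$. The state is a set $R$ of $k$ players, the \emph{members}. The other $\ell$ players are \emph{outsiders}. Given thresholds $a,b\in(0,1)$ and an intensity $\eps\in(0,1]$, each deal is played as follows.

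\begin{enumerate}
\item Each member privately pledges ``in'' to the mediator if his hand exceeds $a$, and ``out'' otherwise. Any other message counts as ``out.''
\item If all members pledge out, then with probability $\eps$ the mediator picks one of them uniformly and privately \emph{tips} him. Otherwise nobody is tipped.
\item A member holds if he pledged in or was tipped, and drops otherwise. An outsider holds if his hand exceeds $b$.
\item The mediator publishes the pledges and the tip. A member whose declaration disagrees with (3) is \emph{in breach}. If anyone is in breach, the lowest-numbered such member changes places with the lowest-numbered outsider. Otherwise $R'=R$.
\end{enumerate}

Breach is decided from the pledges, the tip, and the declarations. Nobody's cards are ever checked against his word.

\subsection{Payoff functions}
We seek an equilibrium in which members have share $r$ and outsiders share $v$, where
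$$
kr+\ell v=1.
$$
By a player's \emph{payoff} we mean the left side of \eqref{e:one} for these shares. Put
$$
z=a^{k-1},\quad y=b^\ell,\quad\tau=\eps z/k,\quad\mu=(k-1)(1-a)+\ell(1-b),\quad\nu=\mu-1+2zy.
$$
For a given member, $\tau$ is the probability of being tipped after pledging out. When there is no tip, the other players supply $\mu$ holders on average, and by \eqref{e:M} the mean multiplier is $\nu\geq0$ if he drops. Put also
\begin{gather*}
B(u)=\max(u,b)^\ell,\qquad F(u)=\max(u,a)^{k-1}B(u),\\
G(u)=\max(u,b)^{\ell-1}\times\begin{cases}(1-\eps)a^k+\eps zu,&u\leq a,\\ u^k,&u\geq a.\end{cases}
\end{gather*}

\begin{lemma}\label{l:pay}
Suppose that everybody else follows the script. A member with hand $u$ has payoff

(i) $H(u):=2F(u)-1+r\mu$, if he pledges in and holds;

(ii) $v\nu$, if he pledges in and drops;

(iii) $D(u):=\tau(2B(u)-1)+r\big(\nu-k\tau(2y-1)\big)$, if he pledges out and obeys;

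(iv) at most $H(u)-\Delta$, if he pledges out and holds whether tipped or not, where
\begin{equation}\label{e:Delta}
\Delta:=(r-v)\big(\mu-\tau\ell(1-b)\big)-(k-1)\tau v.
\end{equation}

An outsider who holds with hand $u$ wins with probability $G(u)$. His payoff from holding exceeds that from dropping by $2G(u)-1+v(1-2G(0))$. If all follow the script, $\E M$ equals
\begin{equation}\label{e:beta}
\beta:=k(1-a)+\ell(1-b)-1+2a^ky-\eps a^k(2y-1).
\end{equation}
\end{lemma}

\begin{proof}
When a player holds, $M$ is the number of other holders. A pledge of ``in'' prevents any tip, so that a member who then holds wins with probability $F(u)$. This gives (i) and (ii).

If he pledges out, somebody is tipped with probability $k\tau$. A tip raises the number of holding members from $0$ to $1$. By \eqref{e:M}, this changes the mean multiplier by $1-2y$. When he is the one tipped, he wins with probability $B(u)$. This gives (iii), and the same reasoning gives \eqref{e:beta}.

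In (iv), he wins with probability at most $F(u)$, and $\E M=\mu+(k-1)\tau$. He stays in the ring only if he is tipped, an event that contributes $\tau\ell(1-b)$ to $\E M$. So his payoff is at most
$$
2F(u)-1+v\big(\mu+(k-1)\tau\big)+(r-v)\tau\ell(1-b)=H(u)-\Delta.
$$

The formula for $G$ follows since a tipped hand is uniform on $[0,a]$. An outsider never affects the state. By holding, he changes $\E M$ by $1-2G(0)$, since $G(0)$ is the probability that nobody else holds.
\end{proof}

\subsection{Equilibrium criterion}

\begin{proposition}\label{p:crit}
Suppose that
\begin{align}
2(z-\tau)B(a)-1+\tau+r\big(1-2zy+k\tau(2y-1)\big)&=0,\label{e:1}\\
2G(b)-1+v(1-2G(0))&=0,\label{e:2}\\
\int_b^1(2G(u)-1)\,du+v\beta&=v,\label{e:3}
\end{align}
and that
\begin{equation}\label{e:ineq}
0<v<r,\qquad y\geq\tfrac12,\qquad\beta<1,\qquad\Delta\geq0.
\end{equation}
Then the script satisfies all hypotheses of Lemma \ref{l:verify}. It is thus an equilibrium in which members have share $r>1/n$ and outsiders have share $v<1/n$.
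\end{proposition}

\begin{proof}
Since $G$ is nondecreasing, \eqref{e:2} makes the threshold $b$ optimal for an outsider. By \eqref{e:3}, his payoff is then $v$.

A tipped member gets $2B(u)-1+r\ell(1-b)$ by holding, and at most $r(\ell(1-b)-1+2y)$ by dropping. The difference is at least $(2y-1)(1-r)\geq0$. So a member need consider only the four plans of Lemma \ref{l:pay}. Plan (iv) is no better than (i), since $\Delta\geq0$. Plan (ii) is no better than (iii), since
$$
D(u)\geq r\nu+\tau(2y-1)(1-kr)\geq v\nu.
$$
Finally, $H(u)-D(u)$ differs by a constant from $2(\max(u,a)^{k-1}-\tau)B(u)$, so it is nondecreasing. By \eqref{e:1} it vanishes at $u=a$. Hence the script is optimal for a member with any hand.

Under the script, the $n$ payoffs sum to $1$ by \eqref{e:cons}. The members' payoffs are equal by symmetry, so each is $(1-\ell v)/k=r$.
\end{proof}

\begin{remark}\label{r:lie}
The dangerous lie is (iv), in which a member feigns weakness in order to be called. A strong hand would like a partner to hold with a weak one, because the partner must then match the pot and the liar has a share in the new pot. The condition $\Delta\geq0$ says that expulsion costs at least as much as this brings in.
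\end{remark}

\section{Dispensing with the mediator}\label{s:nomed}

\begin{proposition}\label{p:nomed}
Let $n\geq4$ and $\eps=k/K$ for an integer $K\geq k$. Under the hypotheses of Proposition \ref{p:crit}, there is an equilibrium with the same shares and no mediator.
\end{proposition}

The protocol combines replicated secret sharing \cite{ISN} with the random permutation method of Feige, Kilian, and Naor \cite{FKN}.

\begin{proof}
Give the members distinct labels $\lambda_i\in\ZZ_K$. Let $\Gamma=\ZZ_2^R\times\ZZ_K$, and let $\gamma_i=(0,\lambda_i)\in\Gamma$. Encode the pledges by $\omega\in\ZZ_2^R$, with $0$ for ``out.'' The mediator may be taken to draw $J$ uniformly from $\ZZ_K$, to tip $i$ if $g:=(\omega,J)$ equals $\gamma_i$, and to publish $g$ after the declarations. We replace him by the following steps. A message that is missing, malformed, or wrongly addressed is replaced by a fixed default, as is a vote with no majority.

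\smallskip
\emph{Step 1.} Each member $i$ draws $J_i\in\ZZ_K$ uniformly. He writes $(\omega_ie_i,J_i)=g_{i,1}+\dots+g_{i,n}$, with summands in $\ZZ_2e_i\times\ZZ_K$ chosen uniformly subject to this equation. He addresses $g_{i,j}$ to all players except $j$. Then $h_j:=\sum_ig_{i,j}$ is known to all players except $j$, and $\sum_jh_j=g$, with $J=\sum_iJ_i$.

\emph{Step 2.} For each member $i$, every other player addresses $n$ independent uniform permutations of $\Gamma$ to all players except $i$. Composing these contributions in a fixed order gives permutations $\sigma_1,\dots,\sigma_n$, a separate list for each $i$.

\emph{Step 3.} Write $T_h$ for translation by $h$. For each member $i$, define
$$
c_0=\sigma_n(\gamma_i),\qquad c_1=\sigma_1(h_1),\qquad c_j=\sigma_jT_{h_j}\sigma_{j-1}^{-1}\quad(2\leq j\leq n).
$$
Every player outside $\{i,j\}$ knows $c_j$ and reports it privately to $i$, who takes the majority. Since $c_n\cdots c_2(c_1)=\sigma_n(g)$, member $i$ is tipped exactly when $c_n\cdots c_2(c_1)=c_0$.

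\emph{Step 4.} After the declarations, each $h_j$ is announced publicly by all players except $j$. The majority values determine $g$, and hence the next state.

\smallskip
Let $n\geq5$, and let one player $d$ deviate. If he is a member, define his pledge and $J_d$ by the sum of the pieces that he sent. Every vote has at least three voters, so all tips and the next state are computed correctly from $g$. What $d$ hears in Steps 1 and 2 is independent of the hands and of the other members' $J_i$, because he lacks one piece from each other member. There is at least one such member, so $J$ is uniform and independent of the hands and of everything $d$ has heard or said in these steps.

If $d$ is a member, he also receives the reports in Step 3, made with permutations in which he had no part. Condition on the hands and on all other data of Steps 1 and 2. Then $\sigma_1,c_2,\dots,c_n$ are independent uniform permutations, and his reports are equivalent to $c_2,\dots,c_n$ together with the pair
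$$
\big(c_1,\ (c_n\cdots c_2)^{-1}(c_0)\big)=\big(\sigma_1(h_1),\ \sigma_1(h_1+\gamma_d-g)\big).
$$
This is a uniform pair of equal elements if $g=\gamma_d$, and a uniform pair of distinct elements otherwise. So he learns only whether he is tipped. He could therefore have produced the same joint law of hands, declarations, and next state in the mediated game, and \eqref{e:one} still holds.

For $n=4$, the only votes with fewer than three voters are those on $c_j$ with $1\leq j\leq4$ and $j\neq i$. If the two reports of such a $c_j$ disagree, $i$ publicly names the least such $j$. The other three players then tell $h_j$ privately to $j$, who takes the majority, computes $g$, and privately tells $i$ whether he is tipped. Player $j$ makes no other use of this information. A complaint can arise only through a deviation by $i$ or by one of the two reporters, so $j\neq d$. Hence the tip is correct, and $d$ learns nothing new. The argument above now applies, and Lemma \ref{l:verify} completes the proof.
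\end{proof}

\begin{remark}
Definition \ref{d:eq} requires optimality from the start of each deal. It imposes nothing in the remainder of a deal in which somebody has already deviated. The fallback for $n=4$ uses this freedom, since player $j$ ignores what he has learned.
\end{remark}

\section{Analysis of rings of arbitrary size}\label{s:any}

We first solve \eqref{e:1}--\eqref{e:3} for small $\eps$, by perturbation from the symmetric equilibrium.

\begin{lemma}\label{l:pert}
Fix $n\geq3$ and $2\leq k\leq n-1$. For all sufficiently small $\eps>0$, equations \eqref{e:1}--\eqref{e:3} have a solution with $a=p+O(\eps)$, $b=p+O(\eps)$, and
\begin{equation}\label{e:vexp}
v=\frac1n-\frac{\eps\,(p-p^k)}{n(1-\beta_*)}+O(\eps^2).
\end{equation}
\end{lemma}

\begin{proof}
Write $X=(s,t,\eta)=(a-p,\,b-p,\,v-1/n)$. At $\eps=0$, the left sides of \eqref{e:1} and \eqref{e:2} are
$$
2a^{k-1}\max(a,b)^\ell-1+r(1-2a^{k-1}b^\ell),\qquad2\max(a,b)^kb^{\ell-1}-1+v(1-2a^kb^{\ell-1}).
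$$
Since $2p^{n-1}=1$, these two equations take the form $\Lambda(s,t)=O(\eps+|X|^2)$, where
\begin{align*}
\Lambda_1&=(k-1)s+\ell\max(s,t)-\big((k-1)s+\ell t\big)/n,\\
\Lambda_2&=k\max(s,t)+(\ell-1)t-\big(ks+(\ell-1)t\big)/n.
\end{align*}
The difference $\Lambda_1-\Lambda_2$ equals $(\ell-1+1/n)(s-t)$ for $s\geq t$, and $(k-1+1/n)(s-t)$ for $s\leq t$. Adding $c$ to both $s$ and $t$ adds $c(n-1)^2/n$ to both $\Lambda_1$ and $\Lambda_2$. Hence $\Lambda$ is a piecewise linear bijection of $\mathbb R^2$ with Lipschitz inverse.

Next, $G(u)=u^{n-1}$ for $u\geq\max(a,b)$, while $2G(u)-1=O(\eps+|X|)$ between $b$ and $\max(a,b)$. Also, at $\eps=0$ the gradient of \eqref{e:beta} in $(a,b)$ vanishes at $(p,p)$. So, up to errors $O(\eps|X|+|X|^2)$, the integral in \eqref{e:3} is $(1-\beta_*)/n$, and $\beta$ is $\beta_*-\eps(p-p^k)$. Equation \eqref{e:3} therefore reads
\begin{equation}\label{e:eta}
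\eta=-\frac{\eps\,(p-p^k)}{n(1-\beta_*)}+O(\eps|X|+|X|^2).
\end{equation}

All the error terms are continuous in $X$. The system thus has the form $X=\Theta_\eps(X)$, with $\Theta_\eps$ continuous and $|\Theta_\eps(X)|\leq C(\eps+|X|^2)$ near the origin. For small $\eps$, the map $\Theta_\eps$ sends the ball $|X|\leq2C\eps$ into itself, and Brouwer's theorem gives a solution there. Now \eqref{e:vexp} follows from \eqref{e:eta}.
\end{proof}

\begin{theorem}\label{t:any}
Let $n\geq3$, and let $R$ be any set of players with $2\leq|R|\leq n-1$. Continuous Guts has an equilibrium with talk in which every player in $R$ has positive return and every other player has negative return. A mediator is used if $n=3$, and none is needed if $n\geq4$.
\end{theorem}

\begin{proof}
Take $k=|R|$ and $\eps=k/K$ with $K$ large. By Propositions \ref{p:crit} and \ref{p:nomed}, it suffices to check \eqref{e:ineq} for the solution of Lemma \ref{l:pert}. We have $0<v<1/n<r$ by \eqref{e:vexp}. As $\eps\to0$, we have $\beta\to\beta_*<1$ and $\mu\to\beta_*$. Also $y\to p^\ell>1/2$, because $\ell\leq n-2$.

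Since $r-v=(1-nv)/k$,
$$
\Delta=\frac\eps k\Big(\frac{\beta_*(p-p^k)}{1-\beta_*}-\frac{(k-1)p^{k-1}}n\Big)+O(\eps^2).
$$
Now $p-p^k=(1-p)(p+\dots+p^{k-1})\geq(k-1)p^{k-1}(1-p)$. So the coefficient of $\eps$ is positive provided that $n(1-p)\beta_*>1-\beta_*$, that is,
\begin{equation}\label{e:golden}
\frac n{n-1}\,\beta_*^2+\beta_*>1.
\end{equation}
For $n=3$ the left side is $11-7\sqrt2>1.1$. For $n\geq4$ we have $\beta_*>0.6188>(\sqrt5-1)/2$, so already $\beta_*^2+\beta_*>1$.
\end{proof}

\begin{remark}
The gain from lying and the cost of expulsion are both of order $\eps$, so making $\eps$ small does not by itself make the ring honest. What does so is \eqref{e:golden}, which says that enough money is carried from one deal to the next.
\end{remark}

\section{Analysis of the $(n-1)$-player ring}\label{s:full}

We now take $k=n-1\geq3$, $\ell=1$, and full intensity $\eps=1$. Some member then holds in every deal. For $b\leq a$, equations \eqref{e:1} and \eqref{e:2} reduce to
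\begin{equation}\label{e:ab}
(k-1)(2a^k-1)=v(1-z),\qquad2zb=1-v.
\end{equation}
Moreover $\beta=k(1-a)+a^k-b$, and \eqref{e:3} becomes $\Phi=0$, where
\begin{equation}\label{e:Phi}
\Phi=z(a-b)^2+\int_a^1(2u^k-1+v)\,du+v\big(k(1-a)+a^k-2\big).
\end{equation}

Let $0\leq v\leq1/(2k)$. By monotonicity in $a$, the first equation of \eqref{e:ab} has a unique root $a\in[p,1)$, which depends continuously on $v$. The second gives
\begin{equation}\label{e:b}
b=\frac{(1-v)a}{2a^k}\leq(1-v)a,
\end{equation}
so that indeed $b\leq a$. We may therefore regard $\Phi$ as a continuous function of $v$.

We have $z\geq1/(2p)$, which exceeds $1/2$, and exceeds $3/5$ when $k=3$. Hence $(1-z)/(k-1)\leq1/5$, and
\begin{equation}\label{e:ak}
0\leq2a^k-1\leq v/5\leq1/30.
\end{equation}
Since $k(1-a)+a^k$ decreases in $a$, we also have
\begin{equation}\label{e:mono}
k(1-a)+a^k\leq\beta_*+\tfrac12.
\end{equation}

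\subsection{Existence of a solution}

\begin{lemma}\label{l:root}
For $k\geq3$, the function $\Phi$ has a zero in $(0,1/(2k))$.
\end{lemma}

\begin{proof}
At $v=0$ we have $a=b=p$, and $\Phi=(1-\beta_*)/n>0$. Take $v=1/(2k)$. By \eqref{e:ab} and \eqref{e:ak}, $z(a-b)=(2a^k-1+v)/2\leq3v/5$, so
$$
z(a-b)^2\leq\tfrac{18}{25}\,pv^2.
$$
The integral in \eqref{e:Phi} can only increase if $a$ is replaced by $p$, so it is at most $(1-\beta_*)/n+v\beta_*/k$. With \eqref{e:mono}, this gives
$$
\frac\Phi v\leq\frac12-\beta_*+\frac{\beta_*+0.36p}k-\frac{2(1-\beta_*)}{k+1}.
$$
The coefficient of $\beta_*$ on the right is negative, and $\beta_*>0.618$. Therefore
$$
\frac\Phi v\leq-0.118+\frac{0.618+0.36p}k-\frac{0.764}{k+1}.
$$
For $k=3$ we have $p<0.794$, and the right side is less than $-0.007$. For $k\geq4$ it is less than $-0.118+0.214/k+0.764/(k(k+1))<0$.
\end{proof}

\subsection{The incentive condition}

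\begin{lemma}\label{l:inc}
For $k\geq3$ and $0<v<1/(2k)$, the solution of \eqref{e:ab} satisfies \eqref{e:ineq}.
\end{lemma}

\begin{proof}
Clearly $v<1/n<r$. By \eqref{e:ak}, $a^k<c:=0.803^3$. Since $k(1-c^{1/k})$ increases with $k$,
$$
k(1-a)\geq0.591,\qquad z\leq c^{1-1/k}<0.645,\qquad a\geq p>0.793.
$$
Thus $y=b=(1-v)/(2z)>1/2$, and \eqref{e:mono} gives $\beta<\beta_*<1$.

It remains to check $\Delta\geq0$. We have $k\Delta=(1-nv)Q-(k-1)zv$, where by \eqref{e:b}
\begin{align*}
Q&:=(k-1)(1-a)+(1-b)(1-z/k)\\
&\geq k(1-a)(1-z/k^2)+av(1-z/k)\geq0.548+0.62v.
\end{align*}
For fixed $z$, the function $x\mapsto(1-nx)(0.548+0.62x)-(k-1)zx$ is decreasing for $x\geq0$. Evaluating it at $x=1/(2k)$, we obtain
$$
k\Delta\geq\frac{k-1}{2k}\Big(0.548+\frac{0.31}k-c^{1-1/k}\Big).
$$
The bracket is a concave function of $1/k$. It is positive at $1/k=0$, since $c<0.518$, and at $1/k=1/3$, since $0.651>0.645$. So it is positive in between.
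\end{proof}

\subsection{The outsider's loss}

\begin{theorem}\label{t:full}
For every $n\geq4$, continuous Guts has an equilibrium with talk, and with no mediator, in which players $2$-$n$ have equal positive returns and player 1 loses a fraction $L_n$ of his ante, where
$$
L_n>\frac{n-2}{2(n-1)}\geq\frac13,\qquad\lim_{n\to\infty}L_n=\frac1{3-2\ln2}.
$$
\end{theorem}

\begin{proof}
Lemmas \ref{l:root} and \ref{l:inc}, with Propositions \ref{p:crit} and \ref{p:nomed}, give an equilibrium with $L_n=1-nv$ and $v<1/(2k)$. This is the first inequality. As $k\to\infty$, \eqref{e:ab} gives $a^k=1/2+O(k^{-2})$ and $a-b=O(1/k)$. So $k(1-a)\to\ln2$, and the equation $n\Phi=0$ becomes
$$
1-\ln2+nv\big(\ln2-\tfrac32\big)=o(1).
$$
Hence $1-nv\to\frac12/(\frac32-\ln2)$.
\end{proof}

\begin{remark}
The limit has a simple explanation. At a large table, player 1 receives about $(1-\ln2)/n$ of the pot per deal, with or without the ring. His share is this amount divided by $1-\E M$. Without the ring, $\E M\approx\ln2$, of which $1/2$ comes from deals in which everybody drops. The ring collects those pots, and $\E M$ falls to about $\ln2-1/2$.
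\end{remark}

\section{Limits on collusion}\label{s:limits}

\subsection{General equilibria}
The next bound applies to every conversation and every mediator. In particular, it covers schemes in which the members report their exact hands, or are rewarded according to the whole public record. The idea is that a claim of strength must be challenged about half of the time, or weaker hands would make it too. Challenges refill the pot, and the victim has a share in every refill.

\begin{theorem}\label{t:upper}
In every equilibrium with talk of continuous $n$-player Guts, with or without a mediator, each player loses at most the fraction
$$
1-\frac{1-\ln2}{5/6+2n^{-1/4}}
$$
of his ante. This bound tends to $(6\ln2-1)/5$ as $n\to\infty$.
\end{theorem}

\begin{proof}
It suffices to consider player 1. Put $\delta=n^{-1/4}$, and call a hand \emph{strong} if it exceeds $1-\delta^3$. Fix any public record $h$, and consider the next deal under the equilibrium. Let $m'$ be the number of holders among players $2$-$n$. Put $\lambda=\E(m'-1)^+$, and
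$$
G_h(u)=\Prob(\text{none of players $2$-$n$ holds a hand above }u)\geq u^{n-1}.
$$
For $i\geq2$, let $A_i$ be the probability that $i$ holds a strong hand and $m'=1$. Let $C_i$ be the probability that $i$ holds a strong hand and $m'\geq2$.

\smallskip
\emph{Step 1: bluffing.} Consider the following deviation of player $i\geq2$. He draws a dummy hand uniformly from the strong hands, and talks as though it were his own. If his true hand exceeds $1-\delta^2$, he declares as he would have with the dummy hand. Otherwise he drops. In all later deals he drops.

The conversation then has its equilibrium law conditioned on the hand of $i$ being strong, and it is independent of his true hand. Given that his true hand exceeds $1-\delta^2$, he therefore holds with probability $(A_i+C_i)/\delta^3$. He wins if he holds, $m'=1$, and the hand of player 1 is at most $1-\delta^2$. This has conditional probability at least $A_i/\delta^3-\delta^2$. Since the deviation is unprofitable,
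$$
\delta^2\Big(\frac{A_i-C_i}{\delta^3}-2\delta^2\Big)\leq x_i(h).
$$
Summing over $i$ and using \eqref{e:simplex} gives $\sum A_i-\sum C_i\leq\delta+2n\delta^5=3\delta$.

Now $\sum C_i\leq\E[m'\mathbf 1_{\{m'\geq2\}}]\leq2\lambda$, and $\Prob(m'\geq2)\leq\lambda$. It follows that
\begin{equation}\label{e:bluff}
1-G_h(1-\delta^3)\leq\sum A_i+\Prob(m'\geq2)\leq3\lambda+3\delta.
\end{equation}

\emph{Step 2: a defense for player 1.} In every deal, let player 1 talk as though he had an independent uniform dummy hand. Let him hold exactly when his true hand $u$ satisfies $G_h(u)>1/2$, where $h$ is the current public record. The hands and declarations of the others then have their equilibrium law, independently of $u$. Using \eqref{e:int} and $M\geq(m'-1)^+$, we get
$$
\E\xi_1=\int_0^1(2G_h(u)-1)^+\,du\geq\frac{1-\ln2}n,\qquad\E M\geq\lambda.
$$
Put $w=(1-\ln2)/\big(n(5/6+2\delta)\big)$. If $\lambda\geq1/6-2\delta$, then $\E\xi_1+w\,\E M\geq w$. Otherwise \eqref{e:bluff} gives $G_h(1-\delta^3)\geq1/2+3\delta$, so that already $\E\xi_1\geq6\delta^4=6/n\geq w$.

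These estimates hold after every public record, including those reached only through player 1's deviation. By Lemma \ref{l:guarantee}, the deviation earns at least $w$. Hence so does the equilibrium.
\end{proof}

\subsection{Binding silent coalitions}
Call a coalition of players $2$-$n$ \emph{silent} if each member declares on the basis of his own hand, the past, and randomness shared before the cards are seen. This is the setting of \cite{CCZ,BLPWZ}. A crude bound is enough for our comparison.

\begin{proposition}\label{p:silent}
Against any silent coalition, the threshold $p$ guarantees player 1 a share of at least $1/(2(n-1))$.
\end{proposition}

\begin{proof}
Put $k=n-1$, $q=1-p$, and $w=1/(2k)$. Condition on the past and on the shared randomness. The opponents then act independently, holding with some probabilities $q_j$. Let $d_j=(q-q_j)^+$. A hand $u\geq p$ wins with probability at least
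$$
\prod_j\max(u,1-q_j)\geq u^k+\frac1{2p}\sum_j(1-q_j-u)^+.
$$
By \eqref{e:int}, $\E\xi_1\geq(1-\beta_*)/n+\sum_jd_j^2/(2p)$.

The multiplier $\E M=q+\sum_jq_j-1+2p\prod_j(1-q_j)$ is affine in each $q_j$. To bound it below, we may thus move each $q_j\geq q$ to $q$ or to $1$, which leaves the $d_j$ unchanged. If then all $q_j\leq q$, the multiplier is nonincreasing in each $q_j$ on $[0,q]^k$, so $\E M\geq\beta_*$. If instead some $q_j=1$, then $\E M\geq\beta_*-\sum_id_i$, and at most $k-1$ of the $d_i$ are nonzero. Since $d^2/(2p)-wd\geq-pw^2/2$, in both cases
$$
\E\xi_1+w\,\E M\geq\frac{1-\beta_*}n+w\beta_*-\frac{(k-1)pw^2}2.
$$
The right side is at least $w$ if $4k(1-\beta_*)\geq p(k+1)$. This holds because $1/p\geq1+(\ln2)/k$, and $4(1-\ln2)(k+\ln2)\geq k+1$ for $k\geq2$. Now apply Lemma \ref{l:guarantee}.
\end{proof}

\begin{corollary}\label{c:compare}
For every $n\geq4$, the equilibrium of Theorem \ref{t:full} costs player 1 strictly more than any binding silent coalition can force him to lose.
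\end{corollary}

\subsection{Binding coalitions that share their cards}

\begin{proposition}\label{p:share}
If players $2$-$n$ see one another's hands and act as one, the largest loss that they can force on player 1 tends to $\ln2$ antes as $n\to\infty$.
\end{proposition}

\begin{proof}
Player 1 secures a share $(1-\beta_*)/n$ by holding above $p$ in the first deal and dropping afterward. Conversely, let the coalition always hold its best hand and no other, and put $k=n-1\geq3$. Then $M=1$ if player 1 holds, and $M=0$ if he drops. With continuation share $w$, his best payoff is
$$
f(w)=\int_0^1(2u^k-1+w)^+\,du.
$$
Here $f(0)=(1-\beta_*)/n$, and $f'(w)\leq1-4^{-1/k}<2/k$ for $0\leq w\leq1/2$. So $w=f(0)/(1-2/k)$, which is less than $1/2$, satisfies $f(w)\leq w$. By Lemma \ref{l:verify}, he gets at most $w$. Both bounds are asymptotic to $(1-\ln2)/n$.
\end{proof}

\section{Discussion and open problems}\label{s:disc}

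The feature of Guts that makes collusion stable is the one that makes it a generalized recursive game. Because the pot may be replayed, a place in the ring has a cash value, and the ring can take that place away. At a large table, the need to keep its members honest costs the ring a definite but modest amount. With contracts it could take $69.3\%$ of the victim's ante. Without them it can take $62.0\%$, and cannot take more than $63.2\%$.

We have not closed this last gap, and we do not claim that our script is exactly optimal. Nor do we know whether the mediator can be removed for $n=3$, where the majority votes of Section \ref{s:nomed} are unavailable.

Our scheme needs memory, since $\Delta<0$ when $r=v$. It would be interesting to know whether any scheme can succeed that treats every deal alike, regardless of the public record. It would also be of practical interest to find how much survives under simpler signals, such as a single wink to a partner, and with a finite deck. Finally, our equilibria resist deviations by single players only. An outsider and a member might still profit by conspiring against the rest of the ring.

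\end{document}
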